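# Gradient-Based Meta-Learning Is Optimal for Every Notion of Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a meta-learner loses by passing only an initialization and a learning rate to each new task. For convex Lipschitz losses, it loses at most a constant factor. If any algorithm bounds its task-averaged regret by some function of the sequence of task parameters, then a gradient-based meta-learner achieves the same bound up to a universal constant. In the geometry of expert advice, the same holds with per-coordinate learning rates, up to a factor $O(\sqrt{\log\log d})$.

When similarity is a convex constraint on the Gram matrix of the task parameters, we determine the dimension-free minimax regret exactly, for every accuracy with which past parameters can be computed. For stationary environments the answer is a formula in the power spectrum, and one efficient algorithm attains it without knowing the spectrum or the accuracy.

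## 1 Introduction

Gradient-based meta-learning summarizes past tasks by an initialization $\phi$ and a learning rate $\eta$ (Finn et al., 2017; Nichol et al., 2018). On a new task with losses $\ell_1,\dots,\ell_m$, it runs a method such as online gradient descent (OGD):

$$\theta_i=\phi-\eta\sum_{j<i}\nabla\ell_j(\theta_j).\tag{1}$$

Khodak, Balcan and Talwalkar (2019a) showed that this is optimal up to a constant when the optimal parameters of all tasks lie in a small ball.

Their result raises two questions. First, is it special to that assumption? Tasks might form clusters, share a subspace, or evolve, and each structure could call for a different way of transferring knowledge. Second, their meta-update needs the optimal parameter of each past task, or an approximation obtained under quadratic growth. How much is an approximation of a given accuracy worth?

We make the following contributions:

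- **Initialization suffices for every notion of similarity** (Theorem 2.1). One fixed within-task algorithm, given only an initialization and a scalar, matches up to a universal constant any guarantee stated in terms of the task parameters. A per-coordinate version nearly does so in the geometry of expert advice.
- **An exact minimax theorem** (Theorem 3.1). For every convex class of Gram matrices and every oracle accuracy, the dimension-free minimax regret is the value of a convex program. OGD with a linear meta-update achieves this value.
- **A spectral formula for evolving tasks** (Theorem 3.2). If the task parameters have spectral density $S$, the optimal regret per task is $\sqrt m\int\sqrt S$ without an oracle and $\sqrt m\exp\int\log\sqrt S$ with an exact one. We find the whole curve between these values, including a sharp error level beyond which the oracle is useless.

### 1.1 Related Work

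**Gradient-Based Meta-Learning:** Later guarantees cover particular structures, including small variance, a drifting center and a learned metric (Khodak et al., 2019b; Denevi et al., 2019). Denevi et al. (2019; 2020) handle static environments without optimal parameters. Finn & Levine (2018) show that an initialization of a suitable deep network can represent general learning rules, but give no regret bound.

Saunshi et al. (2020) show that initializing a linear model cannot exploit a shared subspace under isotropic inputs. This is consistent with Theorem 2.1, whose guarantees are worst-case over the losses.

**Universality in Online Learning:** Srebro et al. (2011) show that mirror descent is near-optimal with a regularizer tailored to the problem. Our within-task algorithm does not depend on the similarity structure. We use the backward-induction framework of Rakhlin et al. (2012) and Foster et al. (2015). The new step is to dominate every value function by a fixed potential of the type introduced by McMahan & Orabona (2014).

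**Dynamic Regret:** Without an oracle, our linear meta-updates are kernel methods over tasks (Cavallanti et al., 2010; Jacobsen et al., 2025). Zhang et al. (2023) adapt to Fourier and wavelet structure up to logarithmic factors. Jacobsen & Orabona (2024) give nearly matching bounds for a fixed quadratic form of the comparators. Yang et al. (2016) show that the type of feedback changes path-length rates.

Section 3 adds exact values for all convex Gram classes, lower bounds in which the comparators are true minimizers, and the dependence on oracle accuracy. Its duality step follows an idea of Drori & Taylor (2020). Its lower bound uses orthogonal gradients, as in Abernethy et al. (2008).

## 2 Meta-Initialization & Arbitrary Task Similarity

### 2.1 Task-Averaged Regret and Task Similarity

**Setting 2.1.** There are $T$ tasks of $m$ rounds each. In round $i$ of task $t$, the learner plays $\theta_{t,i}\in\mathbb R^d$. It then sees a convex loss $\ell_{t,i}$ that is 1-Lipschitz with respect to a norm $\|\cdot\|$.

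Each task has a parameter $\theta_t^\ast$, and the sequence $\theta^\ast=(\theta_1^\ast,\dots,\theta_T^\ast)$ lies in a known, nonempty, bounded set $\mathcal U$. After task $t$, an oracle returns $\hat\theta_t$ with $\|\hat\theta_t-\theta_t^\ast\|\le\varepsilon$. The case $\varepsilon=\infty$ means there is no oracle, and our algorithms then use $\hat\theta_t=0$.

**Definition 2.1.** The **task-averaged regret** is

$$\bar{\mathbf R}=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(\theta_t^\ast)\big).$$

An instance is **standard** if each $\theta_t^\ast$ minimizes $\sum_i\ell_{t,i}$.

On standard instances this is the regret of Khodak et al. (2019a), whose first result has $\varepsilon=0$. For $G$-Lipschitz losses, multiply all bounds by $G$.

Let $g_{t,i}$ be a subgradient of $\ell_{t,i}$ at $\theta_{t,i}$, and write $s_{t,i}=\sum_{j\le i}g_{t,j}$ and $s_t=s_{t,m}$. Our upper bounds control the linearized regret for arbitrary gradients of dual norm at most 1. They therefore extend to a closed convex action space containing the task parameters. This costs nothing in the Euclidean case (Cutkosky, 2020) and a factor of 2 in general (Cutkosky & Orabona, 2018).

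### 2.2 A Fixed Within-Task Algorithm

We use (1) with the step-size rule

$$\kappa_i(r)=\exp\left(\frac{r^2+1}{2(m+i)}-\frac i{2m}\right)\frac{\sinh(r/(m+i))}{r},$$

extended continuously to $r=0$. For $r=O(\sqrt m)$ it is of order $1/m$.

> **Algorithm 1.** For each task $t\in[T]$:
>
> 1. Use a meta-update to compute an initialization $\phi_t$ and a rate $\beta_t\ge0$ from $(s_\tau,\hat\theta_\tau)_{\tau<t}$.
> 2. In round $i$, play $\theta_{t,i}=\phi_t-\beta_t\,\kappa_i(\|s_{t,i-1}\|_2)\,s_{t,i-1}$.
>
> The *per-coordinate* variant runs step 2 separately in each coordinate, each with its own rate.

The per-coordinate variant transfers the same kind of information as Meta-SGD (Li et al., 2017).

### 2.3 Matching Any Meta-Learner

**Theorem 2.1.** *In Setting 2.1, let $B:\mathcal U\to[0,\infty)$ be any function. Suppose some learner guarantees $\bar{\mathbf R}\le B(\theta^\ast)$ on every instance.*

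*(a) If $\|\cdot\|=\|\cdot\|_2$, there is a meta-update with which Algorithm 1 guarantees $\bar{\mathbf R}\le720\,B(\theta^\ast)$ on every instance.*

*(b) If $\|\cdot\|=\|\cdot\|_1$, so that gradients lie in $[-1,1]^d$, there is a meta-update with which the per-coordinate variant guarantees*

$$\bar{\mathbf R}\le O\Big(\sqrt{1+\log\min\{m,\log(ed)\}}\Big)\,B(\theta^\ast).$$

*If $\varepsilon=0$, the hypothesis is needed only on standard instances with unique minimizers.*

*Proof Sketch.* Backward induction gives a convex function $f_t$ that measures future regret as a function of the gradient sum $s_t$. The initialization cancels the linear part of $f_t$. Call the remainder $b$.

In any direction, a random walk travels distance $r$ with probability $e^{-O(1+r^2/m)}$. A large value of $b$ would therefore let an adversary hurt every learner. After rescaling, this forces $b(s)\le\beta_te^{\|s\|_2^2/4m-1/2}$, which is the amount Algorithm 1 can pay for.

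In part (b), the bound must be a sum over coordinates. By duality, we need a bounded martingale that imitates any random vector with subgaussian coordinates. We build one from a knockout tournament among independent copies of the vector. ∎

**Remark 2.1.** Nothing is assumed about $B$. It may reward clusters, low rank, sparsity, switching or manifold structure, and it may adapt to all of them at once. At this level of generality the meta-update need not be efficient. The next section treats a broad family with simple meta-updates.

## 3 Exact Guarantees for Practical Meta-Updates

In this section the norm is Euclidean.

### 3.1 Linear Meta-Updates

**Setting 3.1.** Let $\mathcal C$ be a nonempty compact convex set of positive semidefinite $T\times T$ matrices. Let $\mathcal U$ consist of the sequences whose Gram matrix $\Gamma=(\langle\theta_t^\ast,\theta_\tau^\ast\rangle)_{t,\tau}$ lies in $\mathcal C$.

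This covers any bounded class defined by upper bounds on norms, diameter, variance, step lengths, higher-order differences, or distances along a task graph. Define

$$v_\varepsilon(\mathcal C)=\max\Big\{\frac{\operatorname{tr}H}T:\ H\in\mathbb R^{T\times T},\ HH^\top\preceq\Gamma\text{ for some }\Gamma\in\mathcal C,\ \sum_{\tau>t}H_{t\tau}^2\le\varepsilon^2\ \ \forall t\Big\}.$$

A **linear meta-update** runs OGD on task $t$ with a fixed rate $\eta_t\ge0$, starting from

$$\phi_t=\sum_{\tau<t}\big(a_{t\tau}\hat\theta_\tau-c_{t\tau}s_\tau\big),\tag{2}$$

where $a_{t\tau}$ and $c_{t\tau}$ are fixed scalars. Both Reptile and averaging past optima have this form.

**Theorem 3.1.** *In Setting 3.1, for all $m$, $T$ and $\varepsilon\in[0,\infty]$:*

*(a) For every $\delta>0$, some linear meta-update guarantees $\bar{\mathbf R}\le\sqrt m\,v_\varepsilon(\mathcal C)+\delta$ on every instance, in every dimension.*

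*(b) If $d\ge(m+1)T$, there is a distribution over standard instances on which every learner has $\mathbb E\bar{\mathbf R}\ge\sqrt m\,v_\varepsilon(\mathcal C)$.*

*The extreme values are*

$$v_\infty(\mathcal C)=\max_{\Gamma\in\mathcal C}\frac{\operatorname{tr}\Gamma^{1/2}}T,\qquad v_0(\mathcal C)=\max_{\Gamma\in\mathcal C}\frac1T\sum_{t=1}^T\operatorname{dist}\big(\theta_t^\ast,\operatorname{span}\{\theta_\tau^\ast\}_{\tau<t}\big).$$

*Proof Sketch.* The regret bound of (2) is affine in the coefficients and affine in the joint Gram matrix of all vectors involved. After exchanging minimum and maximum, each $s_t$ must be orthogonal to all earlier gradient sums and oracle answers. The coordinates of the task parameters along the $s_t$ then form a feasible $H$. Conversely, every feasible $H$ defines a hard instance. ∎

The two extremes correspond to two square roots of $\Gamma$: the symmetric root without an oracle, and the Cholesky factor with an exact one.

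**Remark 3.1.** The hard tasks are noiseless few-shot regression problems, which have many minimizers. For $\varepsilon=0$ the minimizers can be made unique. For every $\varepsilon$, the lower bound also holds up to a factor $0.63$ when each task has i.i.d. losses and $\theta_t^\ast$ is its unique risk minimizer.

### 3.2 Stationary Task Environments

We now remove the need to know the class. An integral with no stated measure is an average over $\omega\in[-\pi,\pi]$.

**Setting 3.2.** Fix $m$ and $\varepsilon$. Consider one instance for each $T$, in arbitrary dimensions, with $\|\theta_t^\ast\|\le D$. Assume that for some symmetric finite measure $\mu$ on the circle,

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^{T-j}\langle\theta_t^\ast,\theta_{t+j}^\ast\rangle=\int\cos(j\omega)\,d\mu(\omega)\qquad\text{for all }j\ge0.$$

Let $S$ be the density of the absolutely continuous part of $\mu$, relative to the uniform probability measure.

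No randomness is assumed. Set $v_\infty(S)=\int\sqrt S$, and for finite $\varepsilon$ set

$$v_\varepsilon(S)=\inf_u\left\{\int u\sqrt S+\varepsilon\Big(\int u^2-1\Big)^{1/2}\right\}.\tag{3}$$

Here $u$ ranges over positive even functions with $\log u$ bounded and $\int\log u=0$.

The next algorithm learns the coefficients of (2) by gradient descent, as in online autoregression (Anava et al., 2013). It uses $O(Ld)$ memory. Terms with a nonpositive task index are zero.

> **Algorithm 2.** Set $a_1,\dots,a_L$ and $c_0,\dots,c_L$ to zero, and let $\gamma=1/\sqrt{LT}$. For each task $t\in[T]$:
>
> 1. Run OGD with rate $c_0$ from $\phi_t=\sum_{j=1}^L(a_j\hat\theta_{t-j}-c_js_{t-j})$.
> 2. For $j\in[L]$, set $a_j\gets a_j-\gamma\langle s_t,\hat\theta_{t-j}\rangle$ and $c_j\gets c_j+\gamma\langle s_t,s_{t-j}\rangle$.
> 3. Set $c_0\gets\max\{0,\ c_0+\frac\gamma2(\|s_t\|^2-m)\}$.

**Theorem 3.2.** *In Setting 3.2, Algorithm 2 with $L\to\infty$ and $L=o(T)$ satisfies*

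$$\limsup_{T\to\infty}\bar{\mathbf R}\le\sqrt m\,v_\varepsilon(S).$$

*Conversely, for every $\mu$ and $\varepsilon$, there are random standard instances satisfying Setting 3.2 on which every learner has $\mathbb E\bar{\mathbf R}\ge\sqrt m\,v_\varepsilon(S)$ for all $T$.*

**Corollary 3.1.** *We have $v_0(S)=\exp\int\log\sqrt S$. Moreover, $v_\varepsilon(S)=v_\infty(S)$ if and only if*

$$\varepsilon^2\ge\frac12\left(\int S-\Big(\int\sqrt S\Big)^2\right).$$

The value $v_0$ is the classical Kolmogorov–Szegő prediction error. The singular part of $\mu$ never contributes, so a shared center and periodic variation are asymptotically free.

## 4 Examples

### 4.1 Static Environments

Let $T\ge2$. Suppose the task parameters have a mean of norm at most $D$ and variance at most $\bar D^2$, where $0<\bar D\le D$. Without an oracle, the dimension-free minimax regret is exactly

$$\sqrt m\left(\bar D\sqrt{1-1/T}+D/\sqrt T\right),$$

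and Reptile attains it.

To see this, let $\Gamma_0$ have eigenvalue $TD^2$ on the all-ones vector and $T\bar D^2/(T-1)$ on its orthogonal complement. It belongs to the class, and its square root gives the lower bound.

For the upper bound, put $K=(\Gamma_0/m)^{1/2}$, and use $\eta_t=K_{tt}$, $c_{t\tau}=K_{t\tau}$ and $a_{t\tau}=0$. The off-diagonal entries of $K$ are equal, as are the diagonal ones. Hence $\phi_{t+1}=\phi_t+\alpha(\theta_{t,m+1}-\phi_t)$ for a constant $\alpha\in[0,1)$, which is Reptile. Claim A.1 and completing the square give

$$T\bar{\mathbf R}\le\tfrac12\operatorname{tr}(K^{-1}\Gamma)+\tfrac m2\operatorname{tr}K\le\sqrt m\operatorname{tr}\Gamma_0^{1/2}.$$

### 4.2 Evolving Environments

**Mean-reverting drift.** Let $S=\sigma^2/|1-\rho e^{\mathrm i\omega}|^2$, so that the parameters have standard deviation $\bar D=\sigma/\sqrt{1-\rho^2}$. Variance-based bounds scale with $\bar D$. In contrast, $v_0=\sigma$, and $v_\infty\sim\frac2\pi\sigma\log(\bar D/\sigma)$ as $\rho\to1$.

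**Band-limited evolution.** Let $S=1/q$ on a band covering a fraction $q\in(0,1)$ of the circle, and $S=0$ elsewhere. Then $v_0=0$ and $v_\infty=\sqrt q$. By Jensen's inequality, we may take $u$ constant on the band and on its complement. This gives

$$v_\varepsilon=\inf_{y>0}\Big\{\sqrt q\,y^{1-q}+\varepsilon\sqrt{qy^{2-2q}+(1-q)y^{-2q}-1}\Big\}.$$

For fixed $q$, this is $\Theta(\varepsilon^{1-q})$ as $\varepsilon\to0$. An error $\varepsilon$ in the task parameters can therefore cost far more than $O(\varepsilon)$, whatever algorithm is used.

## 5 Conclusion

For worst-case Lipschitz losses in Euclidean space, a richer notion of task similarity never requires a richer form of transfer, up to a constant factor. For convex Gram classes in high dimension, even the constant is 1.

Three questions remain open here: whether the factor in Theorem 2.1(b) is necessary, what the exact regret is in low dimension, and which non-convex classes admit efficient meta-updates.

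## A Background

**Theorem A.1** (Sion, 1958). *Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $F(x,y)$ is concave and continuous in $x$, and convex and continuous in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.*

**Theorem A.2** (Zinkevich, 2003). *Run projected gradient descent with step $\gamma$ from $w_1=0$ on convex functions $U_t$, over a closed convex set containing 0. For every $w$ in the set,*

$$\sum_t\big(U_t(w_t)-U_t(w)\big)\le\frac{\|w\|_2^2}{2\gamma}+\frac\gamma2\sum_t\|\nabla U_t(w_t)\|_2^2.$$

**Claim A.1.** *In the Euclidean case, the regret of OGD on task $t$, started from $\phi$ with rate $\eta\ge0$, is at most $\langle s_t,\phi-\theta_t^\ast\rangle+\frac\eta2(m-\|s_t\|_2^2)$.*

*Proof.* Linearize the losses and use $2\sum_i\langle g_{t,i},s_{t,i-1}\rangle=\|s_t\|_2^2-\sum_i\|g_{t,i}\|_2^2$. ∎

**Claim A.2.** *A sum $W$ of $n$ independent uniform signs satisfies $\mathbb P(W\ge\sqrt n/2)\ge3/32\ge e^{-2.4}$ and $\mathbb E|W|\ge\sqrt{n/3}$.*

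*Proof.* We have $\mathbb EW^2=n$ and $\mathbb EW^4\le3n^2$. The first bound follows from the Paley–Zygmund inequality for $W^2$ and symmetry. The second follows from Hölder's inequality. ∎

From now on let $\psi(r)=\exp\big(\frac{r^2}{4m}-\frac12\big)$. The next lemma is a version of the potential argument of McMahan & Orabona (2014).

**Lemma A.1.** *If $\|g_{t,i}\|_2\le1$ for all $i$, then Algorithm 1 satisfies*

$$\sum_i\langle g_{t,i},\theta_{t,i}-\phi_t\rangle\le\beta_t-\beta_t\psi(\|s_t\|_2).$$

*Proof.* Let $P_i(s)=\exp\big(\frac{\|s\|_2^2}{2(m+i)}-\frac i{2m}\big)$. Fix a round, and abbreviate $s=s_{t,i-1}$, $g=g_{t,i}$, $r=\|s\|_2$ and $N=m+i$. Write $\langle s,g\rangle=ur$ with $|u|\le1$. By convexity of the exponential,

$$P_i(s+g)\le e^{\frac{r^2+1}{2N}-\frac i{2m}}\big(\cosh(r/N)+u\sinh(r/N)\big).$$

Now use $\cosh x\le e^{x^2/2}$, $\frac1N+\frac1{N^2}\le\frac1{N-1}$ and $N\ge m$. These give

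$$P_i(s+g)\le P_{i-1}(s)+\kappa_i(r)\langle s,g\rangle.$$

Multiply by $\beta_t$ and sum over $i$, noting that $P_0(0)=1$ and $P_m(s)=\psi(\|s\|_2)$. ∎

## B Proofs of Theoretical Results

### B.1 Dominating a Convex Function

Let $n=\lceil m/2\rceil$. Let $\mathcal M$ be the set of sums $M=\Delta_1+\dots+\Delta_n$ of martingale differences, on finite probability spaces, with dual norms $\|\Delta_i\|_\ast\le1$.

Fix a convex function $b:\mathbb R^d\to[0,\infty)$ with $b(0)=0$. Then $b(\lambda x)\ge\lambda b(x)$ for all $\lambda\ge1$. For a constant $C$, put

$$\beta=\sup_{M\in\mathcal M}\mathbb E\,b(CM).$$

**Lemma B.1.** *If $\lambda>0$, $C\ge240\lambda$ and $\|s\|_\ast\le m$, then $b(\lambda s)\le\beta\,\psi(\|s\|_\ast)$.*

*Proof.* Assume $r=\|s\|_\ast>0$, and let $k=\lceil r^2/(10m)\rceil\le n$. Split $n$ independent signs into $k$ blocks, each of size at least $\lfloor n/k\rfloor\ge m/(4k)$.

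Apply Claim A.2 to every block. With probability at least $e^{-2.4k}\ge e^{-2.4-r^2/4m}$, the total $W$ satisfies

$$W\ge\tfrac14\sqrt{km}\ge r/13.$$

The variable $M=Ws/r$ belongs to $\mathcal M$. On the event above, $b(CM)\ge\frac{240}{13}b(\lambda s)\ge e^{2.9}b(\lambda s)$. Since $b\ge0$, we obtain $\beta\ge e^{1/2-r^2/4m}b(\lambda s)$. ∎

The duality that opens the next proof is the one used in Pietsch's factorization theorem.

**Lemma B.2.** *Let $\|\cdot\|_\ast=\|\cdot\|_\infty$. Put*

$$J=\min\{\lceil m/16\rceil,\lceil\log(ed)\rceil\},\qquad\chi=\sum_{k\le J}\frac1k,\qquad C=7680\sqrt\chi.$$

*Then there is a probability vector $\pi$ such that*

$$b(s)\le\beta\sum_{j=1}^d\pi_j\psi(s_j)\qquad\text{for all }s\in[-m,m]^d.$$

*Proof.* **Reduction.** By Theorem A.1, it suffices to prove $\mathbb E_\nu b\le A\beta$ for every finitely supported distribution $\nu$ on $[-m,m]^d$, where $A=\max_j\mathbb E_\nu\psi(s_j)$. Note that $A\ge e^{-1/2}>1/2$.

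With probability $1/(2A)$, let $X$ be a sample from $\nu$ multiplied by a uniform sign. Otherwise let $X=0$. Then

$$\mathbb E\big[\psi(X_j)\mathbf 1_{X\ne0}\big]\le\tfrac12,\qquad \mathbb E_\nu b\le4A\,\mathbb Eb(X)\le A\,\mathbb Eb(4X).$$

Call $\lceil x^2/(16m)\rceil$ the *level* of a number $x$. By Markov's inequality, $X_j$ has level $k\ge2$ with probability at most $e^{-4(k-1)}$.

Write $X=Y+Z$, where $Y$ keeps the entries with levels in $\{2,\dots,J\}$ and $Z$ keeps the rest. By convexity, it suffices to show that $\mathbb Eb(8Z)\le\beta$ and $\mathbb Eb(8Y)\le\beta$.

**Very small and very large entries.** Lemma B.1 with $\lambda=32$ gives $b(8Z)\le\beta\psi(\|Z\|_\infty/4)$. If no entry has level above $J$, this is at most $\beta e^{-1/4}$.

Otherwise $\|Z\|_\infty^2>16mJ$, and the bound is at most $\beta e^{-3J}\sum_j\psi(X_j)$. This case can occur only if $J<\lceil m/16\rceil$, in which case $J\ge\log(ed)$. Therefore

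$$\mathbb Eb(8Z)\le\beta\big(e^{-1/4}+e^{-3}/2\big)\le\beta.$$

**The tournament.** If $J=1$ then $Y=0$, so assume $J\ge2$. Then $m>16$ and $J\le n/2$.

Draw $2^J$ independent copies of $X$, called players, and place them in a fixed knockout bracket. The stages run in the order $k=J,\dots,1$, and stage $k$ begins with $2^k$ survivors. Stage $k$ lasts $n_k=\lceil n/(2k\chi)\rceil$ steps, so the tournament takes at most $n/2+J\le n$ steps.

The matches of a stage run simultaneously. Each is decided by the sign of its own random walk of $n_k$ steps, with ties broken by a fair coin. The walks are independent of the players' vectors, so the champion's vector has the law of $X$. From now on, $X$ denotes that vector.

At the start of each stage $k\ge2$, every uncommitted coordinate $j$ looks for survivors whose $j$th entry has level exactly $k$. If there are any, it commits permanently to one of them, chosen uniformly.

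Condition on the walks, the tie-breaks and $X$, and suppose $X_j$ has level $k\in\{2,\dots,J\}$. Let $\rho_{jk}$ be the probability that $j$ commits to the champion. It depends only on $j$ and $k$, because the other players are i.i.d. and the nested survivor sets have fixed sizes. A union bound over the other survivors gives

$$\rho_{jk}\ge1-\sum_{l\ge2}2^le^{-4(l-1)}\ge0.9.$$

Let $w_k=\sum_{l\le k}\mathbb E|W_l|$, where $W_l$ is a walk of $n_l$ steps. Since $n_l\ge m/(4k\chi)$ for $l\le k$, Claim A.2 gives $w_k\ge\sqrt{km/(12\chi)}$.

When $j$ commits at stage $k$ to a player with vector $x$, give it the stake

$$\frac{x_j}{16\sqrt\chi\;w_k\,\rho_{jk}}.$$

The stake lies in $[-1,1]$, because $|x_j|\le4\sqrt{km}$. From then on, while that player survives, coordinate $j$ of each increment is the stake times the current step of the player's match, signed in the player's favor. All other entries are zero. The sum $M$ of these increments belongs to $\mathcal M$.

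**The conditional mean.** The commitment rule uses only absolute values, and the players have symmetric laws. Commitments to other players therefore contribute zero to $\mathbb E[M_j\mid X]$.

In each match, the champion's signed total is the absolute value of the walk, and this value is independent of who wins. If $X_j$ has level $k\in\{2,\dots,J\}$, commitment to the champion thus contributes $\rho_{jk}w_k$ times the stake. For any other level, $j$ never commits to the champion. Hence

$$\mathbb E[M\mid X]=\frac Y{16\sqrt\chi}.$$

By Jensen's inequality, $\mathbb Eb(8Y)\le\mathbb Eb(128\sqrt\chi\,M)\le\mathbb Eb(CM)\le\beta$. ∎

### B.2 Proof of Theorem 2.1

Take $C=240$ in part (a), and $C$ as in Lemma B.2 in part (b). We prove $\bar{\mathbf R}\le3C\,B(\theta^\ast)$.

Call oracle answers $\hat\theta_{1:t}$ *feasible* if some $\theta^\ast\in\mathcal U$ is consistent with them. Every feasible sequence has a feasible extension. For feasible answers, define by backward induction

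$$\Phi_T(s_{1:T};\hat\theta_{1:T})=\sup_{\theta^\ast\text{ consistent}}\Big\{-\sum_t\langle s_t,\theta_t^\ast\rangle-3CT\,B(\theta^\ast)\Big\},$$

$$f_t(s)=\sup_{\hat\theta_t\text{ feasible}}\Phi_t(s_{1:t-1},s;\hat\theta_{1:t}),\qquad \Phi_{t-1}(s_{1:t-1};\hat\theta_{1:t-1})=\sup_{M\in\mathcal M}\mathbb Ef_t(CM).$$

The dependence of $f_t$ on the history is suppressed. These functions are finite, because $\mathcal U$ is bounded and $0\le B<\infty$. They are convex in the gradient sums, because suprema and expectations preserve convexity.

**Step 1: $\Phi_0\le0$.** Fix $\delta>0$, and build a random instance as follows. On task $t$, use the history $(CM_{1:t-1};\hat\theta_{1:t-1})$ to choose a martingale $M_t$ within $\delta$ of the supremum. Present the losses $\frac13\langle\Delta_{t,i},\cdot\rangle$ for $i\le n$, and zero afterwards. Then choose $\hat\theta_t$ within $\delta$ of the supremum defining $f_t(CM_t)$. After the last task, choose $\theta^\ast$ within $\delta$ of the supremum defining $\Phi_T$.

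The linear losses are martingale differences, so the given learner's expected loss on them is zero. Its guarantee yields

$$0\ge3CT\,\mathbb E\big[\bar{\mathbf R}-B(\theta^\ast)\big]\ge\Phi_0-(2T+1)\delta.$$

Let $\delta\to0$.

If $\varepsilon=0$, then $\theta_t^\ast=\hat\theta_t$ is determined by round $n$. Add $\frac23\|\theta-\theta_t^\ast\|$ to the losses of rounds $n,\dots,m$. The losses remain 1-Lipschitz, and the learner's first $n$ actions still cannot depend on future increments. The added terms contribute nonnegative regret, so the displayed inequality holds as before. Their total coefficient is at least $2n/3$, which exceeds $\|M_t\|_\ast/3$. Hence $\theta_t^\ast$ is the unique minimizer of task $t$.

**Step 2: the meta-update.** Given the actual history, choose $\phi_t\in-\partial f_t(0)$ and set

$$b(s)=f_t(s)-f_t(0)+\langle\phi_t,s\rangle.$$

This function is convex and nonnegative, and it vanishes at zero. Since $\mathbb EM=0$, its constant from Section B.1 is $\beta=\Phi_{t-1}-f_t(0)$.

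In part (a), use the rate $\beta$, and apply Lemma A.1 and Lemma B.1 with $\lambda=1$. In part (b), use the rates $\beta\pi_j$, apply Lemma A.1 in each coordinate, and then apply Lemma B.2. In both cases,

$$\sum_i\langle g_{t,i},\theta_{t,i}\rangle\le\langle s_t,\phi_t\rangle+\beta-b(s_t)=\Phi_{t-1}-f_t(s_t)\le\Phi_{t-1}-\Phi_t.$$

Summing over $t$, and using $\Phi_0\le0$ and the definition of $\Phi_T$, gives

$$T\bar{\mathbf R}\le\sum_{t,i}\langle g_{t,i},\theta_{t,i}-\theta_t^\ast\rangle\le3CT\,B(\theta^\ast).$$

Finally, $\chi\le1+\log J$, which gives the factor in part (b). ∎

### B.3 Upper Bound in Theorem 3.1

We may assume $\varepsilon<\infty$. Indeed, once $\varepsilon^2\ge\max_{\Gamma\in\mathcal C,\,t}\Gamma_{tt}$, the answer $\hat\theta_t=0$ is valid and the row constraints on $H$ are automatic.

Let $w$ collect the coefficients $a_{t\tau}$, $c_{t\tau}$ and $\eta_t\ge0$. Let $Z$ be the joint Gram matrix of $(\theta_t^\ast,\hat\theta_t,s_t)_{t\le T}$. By Claim A.1,

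$$T\bar{\mathbf R}\le F(Z,w):=\sum_t\Big[\sum_{\tau<t}\big(a_{t\tau}\langle s_t,\hat\theta_\tau\rangle-c_{t\tau}\langle s_t,s_\tau\rangle\big)-\langle s_t,\theta_t^\ast\rangle+\frac{\eta_t}2(m-\|s_t\|^2)\Big].$$

Let $\mathcal Z$ be the set of all such Gram matrices, in any dimension, subject to $\Gamma\in\mathcal C$, $\|\hat\theta_t-\theta_t^\ast\|^2\le\varepsilon^2$ and $\|s_t\|^2\le m^2$. This set is compact and convex, and $F$ is affine in each argument. Theorem A.1 gives

$$\inf_w\max_{Z\in\mathcal Z}F=\max_{Z\in\mathcal Z}\inf_wF.$$

The inner infimum on the right is $-\infty$ unless

$$\langle s_t,\hat\theta_\tau\rangle=\langle s_t,s_\tau\rangle=0\quad(\tau<t),\qquad\|s_t\|^2\le m.$$

When these conditions hold, the infimum equals $\sqrt m\operatorname{tr}H$, where $H_{t\tau}=-\langle\theta_t^\ast,s_\tau\rangle/\sqrt m$. Bessel's inequality then gives $\frac1m\sum_\tau\langle x,s_\tau\rangle^2\le\|x\|^2$ for every $x$. We apply it twice:

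- Taking $x=\sum_ty_t\theta_t^\ast$ for arbitrary $y$ shows that $HH^\top\preceq\Gamma$.
- Taking $x=\theta_t^\ast-\hat\theta_t$ shows that $\sum_{\tau>t}H_{t\tau}^2\le\varepsilon^2$, since $\hat\theta_t\perp s_\tau$ for $\tau>t$.

So $H$ is feasible, and $\inf_w\max_ZF\le T\sqrt m\,v_\varepsilon(\mathcal C)$. ∎

### B.4 Lower Bound in Theorem 3.1

Take $H$ and $\Gamma$ attaining $v_\varepsilon(\mathcal C)$. Let the $x_{t,i}$ be $mT$ orthonormal vectors multiplied by independent uniform signs, and put $z_t=m^{-1/2}\sum_ix_{t,i}$. In the remaining dimensions, fix vectors $r_1,\dots,r_T$ with Gram matrix $\Gamma-HH^\top$. Define

$$\theta_t^\ast=r_t+\sum_{\tau=1}^TH_{t\tau}z_\tau,\qquad\hat\theta_t=r_t+\sum_{\tau\le t}H_{t\tau}z_\tau,\qquad\ell_{t,i}(\theta)=\Big|\langle x_{t,i},\theta\rangle-\frac{H_{tt}}{\sqrt m}\Big|.$$

The task parameters have Gram matrix $\Gamma$, and the oracle error is at most $\varepsilon$. Also $\ell_{t,i}(\theta_t^\ast)=0$, so the instance is standard.

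The sign of $x_{t,i}$ is independent of everything the learner sees before playing $\theta_{t,i}$. By Jensen's inequality, its expected loss in that round is at least $|H_{tt}|/\sqrt m$. Summing over rounds proves part (b).

**The extreme values.** Every feasible $H$ satisfies $\operatorname{tr}H\le\operatorname{tr}(HH^\top)^{1/2}\le\operatorname{tr}\Gamma^{1/2}$. When $\varepsilon=\infty$, the choice $H=\Gamma^{1/2}$ gives equality.

When $\varepsilon=0$, the matrix $H$ is lower triangular. If $y_t=1$ and $y_\tau=0$ for $\tau>t$, then

$$H_{tt}=(H^\top y)_t\le\Big\|\sum_\tau y_\tau\theta_\tau^\ast\Big\|.$$

Minimizing over $y$ gives the stated distance. The Cholesky factor produced by Gram–Schmidt attains it for every $t$. ∎

**Proof of Remark 3.1.** For $\varepsilon=0$, replace $\ell_{t,m}$ by the pointwise larger loss $\|\theta-\theta_t^\ast\|$. This makes the minimizer unique and reveals only the oracle's answer.

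For the i.i.d. version, draw each loss uniformly from $\ell_{t,1},\dots,\ell_{t,m}$. The bound above applies whenever a loss appears for the first time. This happens at least $(1-1/e)m$ times per task in expectation, and every round has nonnegative regret. Now mix in the loss $\|\theta-\theta_t^\ast\|$ with probability $\zeta>0$. This makes $\theta_t^\ast$ the unique risk minimizer, and multiplies the lower bound by at least $1-\zeta mT$. Since $1-1/e>0.63$, a small enough $\zeta$ suffices. ∎

### B.5 Stationary Environments

Write $z=e^{\mathrm i\omega}$, and let $\mathcal P$ be the set of real polynomials $p(z)$ with $p(0)=1$. For functions on the circle, $\|\cdot\|_2$ is the $L^2$ norm. Below, $h=\sum_{j\in\mathbb Z}h_jz^j$ ranges over $L^2$ functions with real Fourier coefficients.

**Lemma B.3.** *For finite $\varepsilon$,*

$$v_\varepsilon(S)=\inf_{p\in\mathcal P}\Big\{\int|p|\sqrt S+\varepsilon\|p-1\|_2\Big\}=\max\Big\{h_0:\ |h|\le\sqrt S,\ \sum_{j<0}h_j^2\le\varepsilon^2\Big\}.$$

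*The last expression also equals $v_\infty(S)$ when $\varepsilon=\infty$.*

*Proof.* For $p\in\mathcal P$, we have $\|p-1\|_2^2=\int|p|^2-1$, and Jensen's formula gives $\int\log|p|\ge0$. Rescaling $|p|+\delta$ to have logarithmic mean zero therefore gives an admissible $u\le|p|+\delta$. Letting $\delta\to0$ shows that $v_\varepsilon(S)$ is at most the infimum over $p$.

Conversely, let $u$ be admissible. The Fejér means of $\log u$ are cosine polynomials $\sum_{j\ge1}\xi_j\cos j\omega$, and they converge boundedly and almost everywhere to $\log u$. The exponential of such a polynomial is the modulus of $\exp(\sum_j\xi_jz^j)$. The Taylor polynomials of this function lie in $\mathcal P$ and converge uniformly on the circle. Dominated convergence gives the first equality.

For the second equality, observe that

$$\int|p|\sqrt S=\max_{|h|\le\sqrt S}\int ph=\max_{|h|\le\sqrt S}\Big(h_0+\sum_{j\ge1}p_jh_{-j}\Big).$$

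The set of such $h$ is convex and weakly compact in $L^2$, so Theorem A.1 lets us take the infimum over $p$ first. The infimum of $\sum_{j\ge1}p_jh_{-j}+\varepsilon\|p-1\|_2$ is zero if $\sum_{j<0}h_j^2\le\varepsilon^2$, and $-\infty$ otherwise.

For $\varepsilon=\infty$, the maximum is attained at $h=\sqrt S$. ∎

**Proof of Theorem 3.2, lower bound.** Let $\Gamma_{t\tau}=\int\cos((t-\tau)\omega)\,d\mu$. Take $h$ attaining the maximum in Lemma B.3, and set $H_{t\tau}=h_{t-\tau}$. The row constraints hold. By Parseval's identity,

$$\|H^\top y\|^2\le\int\Big|\sum_ty_tz^t\Big|^2|h|^2\le y^\top\Gamma y.$$

Hence $v_\varepsilon(\{\Gamma\})\ge h_0=v_\varepsilon(S)$, and Theorem 3.1(b) applies. The resulting instances satisfy Setting 3.2, with $D^2$ equal to the total mass of $\mu$.

**Proof of Theorem 3.2, upper bound.** Without an oracle, the answers $\hat\theta_t=0$ have error at most $D$, and $v_D(S)\le v_\infty(S)$. So assume $\varepsilon$ is finite.

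For $w=(a,c)$, define from the realized gradient sums

$$U_t(w)=\Big\langle s_t,\ \sum_{j=1}^L(a_j\hat\theta_{t-j}-c_js_{t-j})-\theta_t^\ast\Big\rangle+\frac{c_0}2(m-\|s_t\|^2).$$

Let $w_t$ be the weights used on task $t$. Claim A.1 gives $T\bar{\mathbf R}\le\sum_tU_t(w_t)$. Algorithm 2 is projected gradient descent on these affine functions over $\{c_0\ge0\}$. Each of the $2L+1$ gradient entries has absolute value at most $m\max\{m,D+\varepsilon\}$. By Theorem A.2, for every fixed finitely supported $w$ with $c_0\ge0$,

$$\bar{\mathbf R}\le\frac1T\sum_tU_t(w)+O\big(\sqrt{L/T}\big).$$

Choose $p=1-\sum_ja_jz^j\in\mathcal P$, a positive cosine polynomial $k$, and $\lambda>0$. Let the $c_j$ be the Fourier coefficients of $k+\lambda|p-1|^2$. Define

$$\tilde s=\sum_{t\le T}s_tz^t,\qquad\tilde\theta=\sum_{t\le T}\theta_t^\ast z^t,\qquad\tilde e=\sum_{t\le T}(\hat\theta_t-\theta_t^\ast)z^t.$$

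Parseval's identity, followed by completing two squares, gives

$$\begin{aligned}\sum_tU_t(w)&=\frac{mTc_0}2+\int\Big(\operatorname{Re}\langle\tilde s,(1-p)\tilde e-p\tilde\theta\rangle-\frac{k+\lambda|p-1|^2}2\|\tilde s\|^2\Big)\\&\le\frac{mTc_0}2+\int\frac{|p|^2\|\tilde\theta\|^2}{2k}+\frac{T\varepsilon^2}{2\lambda}.\end{aligned}$$

The Fourier coefficients of $\|\tilde\theta\|^2/T$ converge to those of $\mu$, so these densities converge weakly to $\mu$. Since $c_0=\int k+\lambda\|p-1\|_2^2$,

$$\limsup_{T\to\infty}\bar{\mathbf R}\le\frac12\Big(m\int k+\int\frac{|p|^2}k\,d\mu\Big)+\frac12\Big(m\lambda\|p-1\|_2^2+\frac{\varepsilon^2}\lambda\Big).$$

The infimum of the second term over $\lambda$ is $\sqrt m\,\varepsilon\|p-1\|_2$.

For the first term, fix a symmetric Lebesgue-null set carrying the singular part of $\mu$. Let $k_\delta=1/\delta$ on this set. Elsewhere, let $k_\delta$ be $|p|\sqrt{S/m}$ clipped to $[\delta,1/\delta]$. With $k_\delta$ in place of $k$, the first term is at most

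$$\sqrt m\int|p|\sqrt S+\frac\delta2\Big(m+\int|p|^2d\mu\Big).$$

By the theorems of Lusin and Weierstrass, $k_\delta$ is a limit of cosine polynomials with values in $[\delta/2,2/\delta]$, almost everywhere for both Lebesgue measure and $\mu$. By dominated convergence, admissible choices of $k$ come arbitrarily close to this bound. Let $\delta\to0$, take the infimum over $p$, and apply Lemma B.3. ∎

**Proof of Corollary 3.1.** Jensen's inequality gives $\int u\sqrt S\ge\exp\int\log\sqrt S$ for every admissible $u$. For the reverse inequality, take $u$ inversely proportional to $\sqrt S$ clipped to $[\delta,1/\delta]$. Then

$$\int u\sqrt S\le\Big(1+\delta\int\sqrt S\Big)\exp\int\log(\sqrt S+\delta).$$

Letting $\delta\to0$ gives the formula for $v_0$.

In Lemma B.3 we have $h_0=\int h\le\int\sqrt S$, with equality only for $h=\sqrt S$. So $v_\varepsilon(S)=v_\infty(S)$ exactly when this $h$ is feasible. It is even, and Parseval's identity gives

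$$\sum_{j<0}h_j^2=\frac12\left(\int S-\Big(\int\sqrt S\Big)^2\right),$$

which is the stated threshold. ∎
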